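\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\kmed}{\textsc{$k$-Median}\xspace}
\newcommand{\kmeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kmedwo}{\textsc{$k$-MedianOut}\xspace}

\title{Guessing Only What Matters:\\ An Optimal Metric-Preserving Reduction for Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
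\maketitle

\begin{abstract}
In \kmed with outliers, one may discard $m$ clients before serving the others with $k$ centers. Agrawal, Inamdar, Saurabh and Xue reduced this problem, at a loss of $\epsilon$ in the approximation ratio, to $((k+m)/\epsilon)^{O(m)} n^{O(1)}$ outlier-free instances in the same metric space. Later work lowered this number to $(k/m+1/\epsilon)^{O(m)}$. We remove $k$ from the exponential term and determine its optimal base. Our reduction is deterministic, only deletes clients, and produces $(k/\epsilon)^{O(1)} \cdot \big(\frac{c}{\epsilon\ln(1/\epsilon)}\big)^m$ instances, for an absolute constant $c$. We prove unconditionally that no black-box reduction can improve the base by more than a constant factor. The dependence on $k^m$ can also be removed for \kmeans and under a knapsack constraint. Under a matroid constraint, assuming Gap-ETH, no reduction of our kind is fixed-parameter tractable in $m$ and $\epsilon$ alone.
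\end{abstract}

\section{Introduction}

Clustering summarizes a data set by a few representatives, and \kmed is one of its standard formulations. Given clients $X$ and facilities $F$ in a metric space, the problem asks for a set $C\subseteq F$ of at most $k$ \emph{centers} minimizing
\[ \cost(X,C) := \sum_{p\in X}\min_{c\in C}\dist(p,c). \]
Squaring the distances gives \kmeans. A few corrupted points can dominate either objective. The problem \kmedwo therefore lets us discard a set $Y$ of $m$ \emph{outliers} and pay only $\cost(X\setminus Y,C)$.

How well \kmed can be approximated depends on the space, and many algorithms work only in a particular one, such as a planar graph or a Euclidean space. Agrawal, Inamdar, Saurabh and Xue~\cite{AISX} showed that all of these algorithms can be made to handle outliers. Their main theorem turns a $\beta$-approximation for \kmed running in time $T(n,k)$ into a randomized $(\beta+\epsilon)$-approximation for \kmedwo running in time $((k+m)/\epsilon)^{O(m)}\cdot T(n,k)\cdot n^{O(1)}$. The theorem applies so widely because the reduction is \emph{metric-preserving}: it deletes and reweights clients, but never changes a distance or the set of facilities.

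Jaiswal and Kumar~\cite{JK} brought the number of outlier-free instances down to $((k+m)/\epsilon)^{O(m)}$ and asked how much further it can be reduced. The best bound we know of is $(k/m+1/\epsilon)^{O(m)}$, due to Zhang et al.~\cite{ZPL}. All three bounds have $k$ in the base. When $k=\sqrt n$ and $m=O(\log n)$, for example, they are $n^{O(m)}$, which is also the cost of trying every set of outliers.

\paragraph{Our Results.}
We give a deterministic metric-preserving reduction that loses a factor $1+\epsilon$ and produces at most
\[ \frac{k^3}{\epsilon^4}\cdot\lr{\frac{c}{\epsilon\ln(1/\epsilon)}}^m \]
instances of \kmed, each obtained by deleting $m$ clients (Theorem~\ref{thm:main}). The reduction is thus fixed-parameter tractable (FPT) in $m$ and $\epsilon$ alone. In particular, in every space and for every $k$, any ratio attainable in polynomial time without outliers is attainable, up to $\epsilon$, with $O(\log n)$ outliers. We complement this as follows.
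\begin{itemize}
\item The base is optimal up to the constant $c$, including its logarithmic factor. For every $\beta<3$, a reduction that discovers facilities through a $\beta$-approximation oracle needs $\frac12\big(\frac{1}{11\epsilon\ln(1/\epsilon)}\big)^m$ calls. This holds even if it is adaptive and randomized, and may reweight clients and change $k$ (Theorem~\ref{thm:query}).
\item If the reduction can read all facilities, and its calls delete at most $m$ clients, then it still needs time $(1/\epsilon)^{\Omega(m)}$ under Gap-ETH (Theorem~\ref{thm:eth}). Agrawal et al.\ asked whether the outlier-free ratios can be matched in time FPT in $k$ and $\epsilon$ alone. Reductions of these two kinds cannot achieve this.
\item The base can be made independent of $k$ for \kmeans, for higher powers of distances, and for \textsc{Knapsack Median}. For \textsc{Matroid Median} this is impossible for reductions that delete at most $m$ clients, assuming Gap-ETH (Section~\ref{sec:ext}).
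\end{itemize}

\paragraph{Our Techniques.}
Moving each outlier by a distance $O(\epsilon\cdot\opt/m)$ barely changes the cost. One can therefore divide the clients into cells of this radius and guess the number of outliers in each. This scale, and the replacement of outliers by nearby proxies, are used by Jaiswal and Kumar~\cite{JK}, who build on~\cite{BGJK}. Partitions at this scale are also used for coresets by Jiang and Lou~\cite{JL}. There may be $k$ or more cells, which is why $k$ appears in the base.

Our first idea is an exchange argument. We arrange that the outliers fill whole cells, with one exception. All but $O(m/\epsilon)$ of the other cells contain an entire cluster of small radius. Discarding such a cell releases a center, which can be moved to a previously discarded cell of the same size. After a suitable sorting, we may therefore discard the first few cells of each size, skipping the exceptional ones. It suffices to guess where the skips occur, and the number of these guesses does not depend on $k$.

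Our second idea gives the logarithm. Exchanging two cells with one client each costs nothing, so only outliers in larger cells cause any error. If there are few such outliers, we can afford a larger radius, and then there are fewer exceptional cells. If there are many, then noticeably fewer than $m$ cells are discarded, and there is less to guess. We choose the radius to balance these two effects.

\paragraph{Related Work.}
Polynomial-time constant approximations for \kmedwo in general metrics were given in~\cite{Chen,KLS,GMZ}. The approximation schemes of~\cite{FKRS} and~\cite{CFS} for special metrics use $(1+\epsilon)k$ centers and $(1+\epsilon)m$ outliers, respectively. Our solutions respect both budgets.

An approximation-preserving reduction for Euclidean \kmeans appears in~\cite{BGJK}. The reduction of~\cite{AISX} was extended to capacitated and fair clustering in~\cite{JK,DGI}. Jiang and Zhou~\cite{JZ} make a single call to a \kmeans algorithm, after deleting the clients with the sparsest neighborhoods. They lose a constant factor and assume that every optimal cluster is larger than $m$ by a constant factor. We make no assumption on the clusters.

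Our lower bounds use the familiar metrics with distances between $1$ and $3$, as in Guha and Khuller~\cite{GK}. Theorem~\ref{thm:eth} also uses the standard splitting of a formula's variables into $k$ groups, as in~\cite{PW}.

\section{Preliminaries}

\paragraph{Basic notions.}
The distance $\dist$ is non-negative, symmetric and satisfies the triangle inequality. Distinct points may be at distance zero. We write $\dist(p,C)=\min_{c\in C}\dist(p,c)$. The clients come in a fixed \emph{input order}, which we use to break ties. Throughout, $0<\epsilon\le 1/3$ and $\lambda:=\ln(1/\epsilon)$. Note that $\lambda>1$ and $\epsilon\lambda<1$.

\paragraph{$k$-median with outliers.}
An instance is a tuple $(X,F,k,m)$ with $k\ge1$ and $1\le m<|X|$, and its size is $n=|X|+|F|$. A \emph{solution} $(Y,\sigma)$ consists of a set $Y\subseteq X$ of $m$ outliers and a map $\sigma:X\setminus Y\to F$ taking at most $k$ values. Each \emph{inlier} $p\in X\setminus Y$ \emph{pays} $\dist(p,\sigma(p))$, and its \emph{cluster} is $\sigma^{-1}(\sigma(p))$. The cost of a solution is the total payment, and $\opt$ is the minimum cost. We write $(X,F,k)$ for an instance without outliers.

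\paragraph{Comparing solutions.}
A new solution is \emph{$(j,x)$-close} to an old one if their inliers can be matched bijectively so that the new payment exceeds the old one in at most $j$ pairs, and by at most $x$ in each. In that case the cost grows by at most $jx$.

\paragraph{Reductions.}
A \emph{black-box reduction} is given $X$, $k$, $m$, and one nearest facility of each client. It may query an oracle with weights $w:X\to\mathbb{R}_{\ge0}$ and an integer $k'\ge1$. The answer is a set $C\subseteq F$ of at most $k'$ facilities that minimizes $\sum_p w(p)\dist(p,C)$ up to a factor $\beta$. The reduction sees all distances among the clients and the facilities it has received, and its output must use such facilities. Its running time is unrestricted. This model suits spaces in which $F$ is too large to list.

A \emph{deletion reduction} is given the whole instance. It may query the oracle on any instance $(X\setminus Y,F,k)$ with $|Y|\le m$. In both models the reduction must work with every valid oracle. Our reduction belongs to both.

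\section{$k$-Median with Outliers}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a deterministic algorithm that, given an instance $(X,F,k,m)$ of \kmedwo and $\epsilon\in(0,1/3]$, lists a family $\cY$ of at most
\[ q=\frac{k^3}{\epsilon^4}\lr{\frac{c}{\epsilon\ln(1/\epsilon)}}^m \]
subsets of $X$ of size $m$, such that for some $Y\in\cY$ the optimum of the \kmed instance $(X\setminus Y,F,k)$ is at most $(1+\epsilon)\opt$. The algorithm runs in time $q\cdot n^{O(1)}$ and uses only the distances between clients and the numbers $\dist(p,F)$.

Consequently, a $\beta$-approximation for these \kmed instances with running time $T(n,k)$ yields a $(1+\epsilon)\beta$-approximation for $(X,F,k,m)$ with running time $q\cdot(T(n,k)+n^{O(1)})$.
\end{theorem}

Replacing $\epsilon$ by $\epsilon/\beta$ gives the following.

\begin{corollary}
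Let $\beta$ be a constant, and suppose \kmed has a polynomial-time $\beta$-approximation on a class of instances closed under deleting clients. Then \kmedwo has a $(\beta+\epsilon)$-approximation on that class with running time $(O(1/\epsilon))^m\cdot n^{O(1)}$, for arbitrary $k$. For fixed $\epsilon$, this is polynomial whenever $m=O(\log n)$.
\end{corollary}

The corollary applies, for example, to the approximation schemes for minor-free graphs in~\cite{CKM}, and to the polynomial-time $(1+2/e+\epsilon)$-approximation for general metrics announced in~\cite{OAI}. We now prove Theorem~\ref{thm:main}, starting with the construction of $\cY$.

Let $e_1,\dots,e_M$ be the pairs of distinct clients, sorted so that their distances satisfy $d_1\le\dots\le d_M$. Put $d_0=0$, $d_{M+1}=\infty$, and $W_i=e_1\cup\dots\cup e_i$. Thus $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_M=X$. For each distinct set $W$ in this chain, fix a farthest-first ordering $a_1,a_2,\dots$ of $W$~\cite{Gon}: each client is chosen, among the remaining ones, to be farthest from the set of its predecessors.

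For $1\le h\le|W|$, or $h=0$ if $W=\emptyset$, we define a partition $\cP(W,h)$ of $X$ into \emph{cells}. Each cell $P$ has a \emph{leader} $\ell_P\in P$. Every client outside $W$ forms a cell by itself. The other leaders are $a_1,\dots,a_h$, and every remaining client of $W$ joins the nearest of these $h$ leaders.

\begin{lemma}\label{lem:cells}
Let $r>0$ and $d_i\le r\le d_{i+1}$. For some $h$, every cell $P$ of $\cP(W_i,h)$ satisfies
\begin{equation}\label{eq:cell}
\{p\in X:\dist(p,\ell_P)<r\}\ \subseteq\ P\ \subseteq\ \{p\in X:\dist(p,\ell_P)\le 2r\},
\end{equation}
and $W_i$ is the union of the cells with at least two clients.
\end{lemma}
\begin{proof}
Two distinct clients at distance less than $r\le d_{i+1}$ form one of the pairs $e_1,\dots,e_i$, so both lie in $W_i$. This proves \eqref{eq:cell} for the cells outside $W_i$, and we are done if $W_i=\emptyset$.

Otherwise, take the least $h\ge1$ such that all of $W_i$ is within distance $2r$ of $\{a_1,\dots,a_h\}$. This gives the second inclusion. By the minimality of $h$ and the farthest-first rule, these leaders are pairwise more than $2r$ apart. Let $a$ be one of them. A client of $W_i$ at distance at most $r$ from $a$ is at distance more than $r$ from the others, so it lies in the cell of $a$. This applies to every client at distance less than $r$ from $a$, which gives the first inclusion. It also applies to the partner of $a$ in one of $e_1,\dots,e_i$, since $d_i\le r$. Hence the cell of $a$ has at least two clients.
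\end{proof}

For $0\le t\le m$, define
\[ b_t=\left\lfloor\frac{112(m-t+1)}{\epsilon}\right\rfloor,\qquad\text{and let}\qquad K=k+m+b_0. \]
The algorithm enumerates all combinations of the following choices.
\begin{enumerate}
\item A partition $\cP(W,h)$ with at most $K$ cells.
\item Non-negative integers $t_1,\dots,t_m$ with $u:=m-\sum_s s\,t_s\ge0$. Let $t=\sum_s t_s$.
\item If $u>0$, a cell with more than $u$ clients, called the \emph{split cell}. Let $R$ consist of its first $u$ clients in the input order. If $u=0$, there is no split cell and $R=\emptyset$.
\item A binary string with $t$ ones and $b_t$ zeros.
\end{enumerate}
Given these choices, let $\cL_s$ be the list of the cells of size $s$ other than the split cell, sorted by non-increasing $\dist(\ell_P,F)$. We scan $\cL_1,\dots,\cL_m$ in turn. For each cell visited we read the next bit of the string, and we \emph{select} the cell if the bit is $1$. We leave $\cL_s$ as soon as $t_s$ of its cells have been selected, and skip it if $t_s=0$. If a list ends too early, we abandon this combination. Otherwise, $R$ and the selected cells together contain exactly $m$ clients, and we add this set to $\cY$.

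\begin{proposition}\label{prop:count}
The number of combinations is at most $k^3\epsilon^{-4}(c/(\epsilon\lambda))^m$, for an absolute constant $c$.
\end{proposition}
\begin{proof}
In the first step, $|X\setminus W|\le K$ and $h\le K$. Since the sets $W$ form a chain, there are at most $(K+1)^2$ choices. The second step chooses a partition of an integer between $0$ and $m$, so it has at most $1+\sum_{x=1}^m2^{x-1}=2^m$ choices. The third step has at most $K$ choices. For the fourth, we show that
\begin{equation}\label{eq:binom}
\binom{t+b_t}{t}\le 448^m(\epsilon\lambda)^{-(m+1)}.
\end{equation}
If $b_t\le t$, the left side is at most $4^m$, and \eqref{eq:binom} holds. Otherwise, put $v=m-t+1$. Using $x^t/t!\le e^x$ for $x\ge0$, we get
\[
\binom{t+b_t}{t}\le\frac{(2b_t)^t}{t!}\le\lr{\frac{448}{\epsilon\lambda}}^t\frac{(v\lambda/2)^t}{t!}\le\lr{\frac{448}{\epsilon\lambda}}^t e^{v\lambda/2}.
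\]
Since $\lambda\le e^{\lambda/2}$, we have $e^{\lambda/2}\le e^\lambda/\lambda=1/(\epsilon\lambda)$. Now \eqref{eq:binom} follows from $t+v=m+1$. The proposition follows by multiplying the four bounds, as $K=O(km/\epsilon)$ and $m^3=2^{O(m)}$.
\end{proof}

It remains to show that $\cY$ contains a good set. Fix an optimal solution $(Y^*,\sigma^*)$ with centers $C^*$, so that each inlier $p$ pays $\dist(p,C^*)$. The next lemma chooses the radius. It is used only in the analysis.

\begin{lemma}\label{lem:scale}
For every $\xi>0$ there are $i\in\{0,\dots,M\}$ and $r>0$ with $d_i\le r\le d_{i+1}$, such that $j=|Y^*\cap W_i|$ satisfies $jr\le\xi\le(j+2)r$.
\end{lemma}
\begin{proof}
Write $j_i=|Y^*\cap W_i|$, and note that $j_{i+1}\le j_i+2$. Let $i\le M$ be the largest index with $j_id_i\le\xi$; the index $0$ qualifies. Put $r=\max\{d_i,\xi/(j_i+2)\}$. Then $j_ir\le\xi\le(j_i+2)r$. If $i<M$, then $(j_i+2)d_{i+1}\ge j_{i+1}d_{i+1}>\xi$, so $r\le d_{i+1}$.
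\end{proof}

For the next three lemmas, fix any $r>0$ and $i$ with $d_i\le r\le d_{i+1}$. Put $W=W_i$ and $j=|Y^*\cap W|$, and let $\cP$ be the partition from Lemma~\ref{lem:cells}. We first gather the outliers into whole cells.

\begin{lemma}\label{lem:gather}
There is a solution $(Y_1,\sigma_1)$ that is $(j,4r)$-close to $(Y^*,\sigma^*)$, with $|Y_1\cap W|=j$, such that $Y_1$ is the disjoint union of $t\le m-j/2$ whole cells and a set $R$. The set $R$ is either empty or a proper initial segment, in the input order, of one further cell.
\end{lemma}
\begin{proof}
Sort the cells inside $W$ by non-increasing $\dist(\ell_P,C^*)$. List the clients of $W$ cell by cell in this order, using the input order within a cell, and let $Z$ consist of the first $j$. Put $Y_1=(Y^*\setminus W)\cup Z$, and assign every other client to its nearest center in $C^*$. The set $Y^*\setminus W$ consists of $m-j$ cells of size one. The set $Z$ consists of at most $j/2$ whole cells and possibly a proper initial segment of another. Thus $Y_1$ has the stated form.

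Match each common inlier of the two solutions to itself, and match $(Y^*\cap W)\setminus Z$ to $Z\setminus Y^*$ arbitrarily. There are at most $j$ pairs of the second kind. In such a pair, let the new inlier $p$ lie in the cell $P$ and the old inlier $p'$ in the cell $P'$. As $p'$ precedes $p$ in the list, \eqref{eq:cell} gives
\[ \dist(p,C^*)\le\dist(\ell_P,C^*)+2r\le\dist(\ell_{P'},C^*)+2r\le\dist(p',C^*)+4r.\qedhere \]
\end{proof}

Call the $t$ whole cells in $Y_1$ \emph{dropped}, and let $t_s$ be the number of dropped cells of size $s$. If $R\neq\emptyset$, take its cell as the split cell. Let $H$ be the set of inliers that pay at least $r/2$ under $\sigma_1$. A cell disjoint from $Y_1$ is \emph{blocked} if the cluster of its leader under $\sigma_1$ meets $H$, and \emph{free} otherwise. Every cell is thus dropped, split, blocked or free.

\begin{lemma}\label{lem:blocked}
Every free cell contains the whole cluster of its leader. At most $k$ cells are free, and at most $2|H|$ cells are blocked.
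\end{lemma}
\begin{proof}
Two clients outside $H$ that share a cluster are at distance less than $r$. By \eqref{eq:cell}, a free cell therefore contains the cluster of its leader. Distinct free cells contain distinct clusters, so there are at most $k$ of them.

At most $|H|$ blocked cells have their leader in $H$. Distinct leaders are at distance at least $r$ by \eqref{eq:cell}, so the leaders of the other blocked cells lie in distinct clusters. Each of these clusters meets $H$, so there are at most $|H|$ such cells.
\end{proof}

Now we perform the exchange. For each $s$, call the first $t_s$ cells of $\cL_s$ that are not blocked \emph{preferred}. These exist, since $\cL_s$ contains $t_s$ dropped cells. Let $Y_2$ be the union of $R$ and the preferred cells. Then $|Y_2|=m$.

\begin{lemma}\label{lem:exchange}
There is a solution $(Y_2,\sigma_2)$ that is $(j,3r)$-close to $(Y_1,\sigma_1)$. Moreover, if $|H|\le 28(j+2)/\epsilon$, then $Y_2\in\cY$.
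\end{lemma}
\begin{proof}
Within each $\cL_s$, pair the dropped cells that are not preferred with the preferred cells that are not dropped. Consider such a pair $(P,Q)$, with $P$ dropped. The cell $Q$ is free. The cell $P$ is neither blocked nor preferred, so it comes after $Q$ in $\cL_s$. Hence
\begin{equation}\label{eq:swap}
\dist(\ell_P,F)\le\dist(\ell_Q,F)\le\dist(\ell_Q,\sigma_1(\ell_Q))<r/2.
\end{equation}
For all pairs simultaneously, discard $Q$ and assign all of $P$ to a facility nearest to $\ell_P$. Keep the other assignments. By Lemma~\ref{lem:blocked}, each pair removes a distinct cluster of $\sigma_1$ entirely, and it brings in at most one facility. The resulting map $\sigma_2$ therefore takes at most $k$ values, and its outliers are $Y_2$.

For each pair, match the clients of $P$ to those of $Q$, and match all other inliers to themselves. If $|P|=1$, the payment does not increase, by \eqref{eq:swap}. If $|P|\ge2$, each client of $P$ pays at most $2r+r/2\le3r$, by \eqref{eq:cell} and \eqref{eq:swap}. These clients lie in $Y_1\cap W$, so there are at most $j$ of them in total. This proves the first assertion.

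Now suppose $|H|\le28(j+2)/\epsilon$. Since $t\le m-j/2$, we have $j+2\le2(m-t+1)$. By Lemma~\ref{lem:blocked}, at most $b_t$ cells are blocked. At most $m$ cells meet $Y_1$ and at most $k$ are free, so $\cP$ has at most $K$ cells. The algorithm therefore considers $\cP$ together with the numbers $t_s$ and the set $R$. Go through each $\cL_s$ with $t_s>0$ up to its last preferred cell. Every cell met is preferred or blocked; write $1$ in the first case and $0$ in the second. This gives $t$ ones and at most $b_t$ zeros. After appending zeros, we obtain a string on which the algorithm selects exactly the preferred cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The size of $\cY$ and the running time follow from Proposition~\ref{prop:count}. Fix any $U>\opt$, and choose $i$ and $r$ by Lemma~\ref{lem:scale} with $\xi=\epsilon U/7$. The solution $(Y_1,\sigma_1)$ costs at most $U+4jr\le2U$. Therefore
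\[ |H|\le\frac{2U}{r/2}\le\frac{4U(j+2)}{\xi}=\frac{28(j+2)}{\epsilon}. \]
By Lemma~\ref{lem:exchange}, $Y_2\in\cY$, and $(Y_2,\sigma_2)$ costs at most $U+7jr\le(1+\epsilon)U$. The family $\cY$ is finite and does not depend on $U$. Letting $U$ decrease to $\opt$ proves the first part of the theorem.

For the second part, run the $\beta$-approximation on $(X\setminus Y,F,k)$ for every $Y\in\cY$ and return the cheapest result. If that algorithm is randomized, only the call on the good set $Y$ has to succeed.
\end{proof}

\subsection{Optimality of the Number of Calls}

Both lower bounds in this section use metrics of the following form.

\begin{observation}\label{obs:metric}
Suppose any two clients are at distance $2$, any two facilities are at distance $2$, and all client--facility distances lie in $[1,3]$. Then the triangle inequality holds.
\end{observation}
\begin{proof}
Every triangle has sides $2,x,y$ with $x,y\in[1,3]$, and $|x-y|\le2\le x+y$.
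\end{proof}

\begin{theorem}\label{thm:query}
For every $\beta\in[1,3)$ there is $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $m\ge1$. A randomized black-box reduction that uses a $\beta$-approximation oracle, and returns a $(1+\epsilon)\beta$-approximation for \kmedwo with probability at least $1/2$, makes at least $\frac12\big(\frac{1}{11\epsilon\ln(1/\epsilon)}\big)^m$ queries in the worst case. This holds already for $k=1$.
\end{theorem}
\begin{proof}
Let $\theta=1/\lambda$, and take $N=\lceil\theta m/\epsilon\rceil$ clients. As $\epsilon\to0$, we have $\theta\to0$ and $\theta/\epsilon\to\infty$. So for small enough $\epsilon_0$ and all $m\ge1$,
\[ N\ge4m,\qquad \beta(1+\theta)\le3,\qquad 3-\frac{2}{N-m}>(1+\epsilon)\beta. \]
Choose a uniformly random set $S\subseteq X$ of size $m$. We use Observation~\ref{obs:metric} with the following facilities.
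\begin{itemize}
\item A hidden facility $f^*$, at distance $3$ from the clients in $S$ and $1$ from the others.
\item For each $D\subseteq X$ of size $2m$, a facility $f_D$, at distance $\beta(1+\theta)$ from the clients in $D$ and $\beta$ from the others.
\item For each client $p$, a facility $g_p$, at distance $1$ from $p$ and $3$ from the other clients. These are the nearest facilities given to the reduction.
\end{itemize}
With $m$ outliers, $f^*$ costs $N-m$. Each $g_p$ costs $3(N-m)-2$. Each $f_D$ costs $\beta(N-m+\theta m)$, and $\theta m>\epsilon(N-1)\ge\epsilon(N-m)$. Hence $f^*$ is the only $(1+\epsilon)\beta$-approximate center.

We now define the oracle. If $k'\ge2$, it returns two fixed facilities $f_D,f_{D'}$ with $D\cap D'=\emptyset$. This is valid, since every client is then served at distance $\beta$, and no client--facility distance is below $1$. If $k'=1$, let $D$ consist of the $2m$ clients of least weight. Call the query a \emph{hit} if $|S\setminus D|<\theta m$. On a hit, the oracle returns an optimal facility. Otherwise it returns the best facility other than $f^*$, breaking ties by a fixed rule. To see that this is valid, note that every client outside $D$ has weight at least $w(D)/(2m)$. So $2w(S)\ge\theta w(D)$, and the weighted cost of $f_D$ is
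\[ \beta\big(w(X)+\theta w(D)\big)\le\beta\big(w(X)+2w(S)\big), \]
which is $\beta$ times that of $f^*$.

For a fixed query, a hit requires $|S\cap D|\ge x:=\lceil(1-\theta)m\rceil$. Since $2m/N\le\min\{1,2\epsilon\lambda\}$, this has probability at most
\[ \binom{m}{x}\lr{\frac{2m}{N}}^{x}\le2^m(2\epsilon\lambda)^{(1-\theta)m}\le(4e\epsilon\lambda)^m\le(11\epsilon\lambda)^m, \]
where we used $(2\epsilon\lambda)^{-\theta}\le\epsilon^{-\theta}=e$.

Fix the random choices of the reduction. Its input, and all answers before the first hit, do not depend on $S$. Up to and including the first hit, its queries thus follow a fixed sequence. It receives $f^*$ only on a hit. With $q'$ queries it therefore succeeds with probability at most $q'(11\epsilon\lambda)^m$, and the theorem follows.
\end{proof}

The condition $\beta<3$ is necessary. Replace each optimal center by the given nearest facility of the closest client in its cluster. By the triangle inequality, each payment at most triples. So a reduction with unlimited time obtains the ratio $3$ without any query.

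\subsection{Explicitly Given Facilities}

The preceding proof hides a facility from the reduction. We next show that exponential time in $m$ is needed even when nothing is hidden. We use the Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Dinur,MR} in its bounded-occurrence form (see~\cite{KNW}): \emph{there are $\eta,\kappa\in(0,1)$ such that no $O(2^{\kappa N})$-time algorithm, given a CNF formula on $N$ variables in which each clause has at most three literals and each variable occurs at most three times, distinguishes whether the formula is satisfiable or every assignment violates at least $\eta N$ clauses.} The reductions below are deterministic. The same proofs cover randomized ones under the randomized hypothesis.

\begin{theorem}\label{thm:eth}
Assuming Gap-ETH, there is $\delta>0$ such that no deletion reduction computes a $(1+\epsilon)$-approximation for \kmedwo in time $f(k,\epsilon)\cdot(1/\epsilon)^{\delta m}\cdot n^{O(1)}$, for any function $f$, even with an exact oracle.
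\end{theorem}
\begin{proof}
Put $\delta=\kappa/8$ and $\gamma=\eta/20$, and suppose such a reduction exists. Let $s$ be a large even constant, and set $k=2^{s/2}$ and $\epsilon=\gamma/2^{s+2}$. Take a formula on $N\ge sk$ variables. Add unused variables so that their total number is $sm\le2N$, with $m$ divisible by $k$. Split the variables into $m$ \emph{blocks} of size $s$, and the blocks into $k$ equal \emph{groups}.

We create a facility $f_{i,\alpha}$ for each group $i$ and each assignment $\alpha$ to its variables, and $k$ further facilities $G=\{g_1,\dots,g_k\}$. The clients, and the facilities \emph{near} them, are as follows.
\begin{itemize}
\item A client $(B,a)$ for each block $B$ and each assignment $a$ to $B$. It is near all of $G$, and near $f_{i,\alpha}$ if $B$ lies in group $i$ and $\alpha|_B\ne a$.
\item A client for each clause. It is near all of $G$, and near $f_{i,\alpha}$ if $\alpha$ makes one of its literals true.
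\item For each $(i,h)\in\{1,\dots,k\}^2$, a set of $2m$ \emph{guards}. They are near $g_h$ and near every $f_{i,\alpha}$ of group $i$.
\end{itemize}
A client is at distance $1$ from each near $f_{i,\alpha}$, at distance $1+2\epsilon$ from each near $g_h$, and at distance $3$ from all other facilities. Observation~\ref{obs:metric} completes the metric. We have $|X|\le2^sm+3sm+2k^2m\le2^{s+2}m$, so $\epsilon|X|\le\gamma m$.

For $Y\subseteq X$, define an assignment $\alpha_Y$ as follows. On each block $B$, use some $a$ with $(B,a)\in Y$, or an arbitrary $a$ if there is none. Call $Y$ \emph{revealing} if $\alpha_Y$ violates fewer than $\eta N$ clauses.

\begin{claim}\label{cl:reveal}
If $|Y|\le m$ and $G$ is not optimal for $(X\setminus Y,F,k)$, then $Y$ is revealing.
\end{claim}
\begin{proof}
Let $C$ be a cheaper solution, and call a client \emph{far} if it is near no facility of $C$. We have
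\[ \cost(X\setminus Y,C)<(1+2\epsilon)|X\setminus Y|\le|X\setminus Y|+2\gamma m. \]
Every client pays at least $1$ and far clients pay $3$, so fewer than $\gamma m$ far clients lie outside $Y$. Each set of guards has at least $m$ members outside $Y$, so no guard is far. Since $C$ omits some $g_h$, it contains a facility $f_{i,\alpha}$ for every group $i$. It has room for no others, so it describes a full assignment $\alpha$.

The $m$ clients $(B,\alpha|_B)$ are far. Hence $Y$ misses fewer than $\gamma m$ of them and has fewer than $\gamma m$ other members. It follows that $\alpha_Y$ and $\alpha$ differ on at most $2\gamma m$ blocks. The clauses violated by $\alpha$ are also far, so there are at most $\gamma m$ of them outside $Y$ and at most $\gamma m$ inside. Each block meets at most $3s$ clauses. Thus $\alpha_Y$ violates at most $2\gamma m+6\gamma sm\le16\gamma N<\eta N$ clauses.
\end{proof}

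We simulate the reduction. If it queries a revealing set, we accept. Otherwise we answer $G$, which is optimal by Claim~\ref{cl:reveal}. If the simulation finishes, we accept exactly when the returned set of $m$ outliers is revealing.

If every assignment violates at least $\eta N$ clauses, we never accept. Suppose the formula is satisfiable. The facilities of a satisfying assignment $\alpha$ serve every client at distance $1$, except for the $m$ clients $(B,\alpha|_B)$. So if the simulation finishes, the returned solution costs at most $(1+\epsilon)(|X|-m)$. This is less than the cost of $G$ on the same inliers, and we accept by Claim~\ref{cl:reveal}.

Finally, $k$ and $\epsilon$ are constants and $n=O(2^{2N/k})$. For large $s$, all polynomial factors in $n$ together are $O(2^{\kappa N/2})$. Also $1/\epsilon\le2^{2s}$ for large $s$, so $(1/\epsilon)^{\delta m}\le2^{4\delta N}=2^{\kappa N/2}$. The simulation takes time $O(2^{\kappa N})$, contradicting Gap-ETH.
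\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{$k$-Means with Outliers}

In $(k,z)$-\textsc{Clustering}, the cost of a solution is the sum of the $z$-th powers of the payments. The case $z=2$ is \kmeans. The family of Section~\ref{sec:main} works here too, when built with a smaller accuracy parameter.

\begin{theorem}
For every $z\ge1$ there is a constant $c_z$ such that Theorem~\ref{thm:main} holds for $(k,z)$-\textsc{Clustering} with $q=k^3\epsilon^{-4z}\big(\frac{c_z}{\epsilon^z\ln(1/\epsilon)}\big)^m$.
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/(2z)$ and $\epsilon'=28(\delta/28)^z\le\epsilon$. Build $\cY$ with $\epsilon'$ in place of $\epsilon$. Proposition~\ref{prop:count} gives the size bound.

Fix $U>\opt^{1/z}$. Apply the proof of Lemma~\ref{lem:scale} to the numbers $d_i^z$, with $\xi=(\delta U/7)^z$. This gives $i$ and $r>0$ with $d_i\le r\le d_{i+1}$ and $jr^z\le\xi\le(j+2)r^z$. Lemmas~\ref{lem:gather}--\ref{lem:exchange} concern only individual payments, so they remain valid. By Minkowski's inequality, passing to a $(j,x)$-close solution increases the $\ell_z$-norm of the payments by at most $xj^{1/z}$. The norm of $(Y_1,\sigma_1)$ is thus at most $2U$, and
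\[ |H|\le(4U/r)^z\le(28/\delta)^z(j+2)=28(j+2)/\epsilon'. \]
Hence $Y_2\in\cY$. The norm of $(Y_2,\sigma_2)$ is at most $U+7rj^{1/z}\le(1+\delta)U$. Since $(1+\delta)^z\le e^{\epsilon/2}\le1+\epsilon$, letting $U$ decrease to $\opt^{1/z}$ completes the proof.
\end{proof}

\subsection{Knapsack Median with Outliers}

In \textsc{Knapsack Median}, the facilities have non-negative weights. The bound $k$ is replaced by a budget on the total weight of the centers.

\begin{theorem}
\textsc{Knapsack Median with Outliers} has a deterministic deletion reduction to \textsc{Knapsack Median} that loses a factor $1+\epsilon$ and uses $(O(1/\epsilon))^m\cdot n^{O(1)}$ time and calls.
\end{theorem}
\begin{proof}
Fix $U>\opt$, let $r=\epsilon U/(7m)$, and take $i$ with $d_i\le r\le d_{i+1}$. Lemma~\ref{lem:gather} uses only the centers $C^*$, so it gives a feasible solution of cost at most $U+4rm\le2U$. The proof of Lemma~\ref{lem:blocked} shows that each free cell contains the cluster of its leader, and that at most $2|H|\le8U/r=56m/\epsilon$ cells are blocked.

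Let $\omega(P)$ be the least weight of a facility at distance less than $r/2$ from $\ell_P$, or $\infty$ if there is none. Sort each $\cL_s$ by non-increasing $\omega$, and define the preferred cells with this order. In each pair $(P,Q)$ from the proof of Lemma~\ref{lem:exchange}, we have $\omega(P)\le\omega(Q)$, and $\omega(Q)$ is at most the weight of the released center $\sigma_1(\ell_Q)$. Assigning $P$ to the facility that defines $\omega(P)$ therefore respects the budget. Each reassigned client pays at most $3r$, so the final cost is at most $U+7rm=(1+\epsilon)U$.

The algorithm does not know $r$. It tries all $O(n^2)$ partitions $\cP(W,h)$, and all $O(n^2)$ possibilities for the set of client--facility pairs at distance less than $r/2$. It then proceeds as before, with strings that have $t\le m$ ones and $\lfloor56m/\epsilon\rfloor$ zeros. For each $t$, there are at most $\binom{m+\lfloor56m/\epsilon\rfloor}{m}\le(57e/\epsilon)^m$ such strings. The family is independent of $U$, so we may let $U$ decrease to $\opt$.
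\end{proof}

\subsection{Matroid Median with Outliers}

In \textsc{Matroid Median}, the centers must be independent in a given matroid of rank $k$. The reductions of~\cite{AISX,JK} cover this problem. Our exchange of centers may violate independence, and in fact no deletion reduction can be FPT in $m$ and $\epsilon$ alone. We use the result of Cohen-Addad et al.~\cite{CGKLL} that, under Gap-ETH, \kmed has no approximation with a constant ratio below $1+2/e$ in time $f(k)\cdot n^{O(1)}$.

\begin{proposition}
Assuming Gap-ETH, no deletion reduction computes a $4/3$-approximation for \textsc{Matroid Median with Outliers} in time $f(m)\cdot n^{O(1)}$, even for partition matroids and with an exact \textsc{Matroid Median} oracle.
\end{proposition}
\begin{proof}
Take a \kmed instance $(X_0,F_0,m)$ with $m$ centers and optimum $\opt_0$. Let $X_1$ contain $10m$ copies of each client of $X_0$, and let $\Delta$ exceed $2|X_1|$ times the diameter of $X_0\cup F_0$. For each $f\in F_0$, add a client $x_f$ and a facility $g_f$ at a common new location, at distance $\Delta$ from all other locations. The matroid allows at most one facility from each pair $\{f,g_f\}$. We allow $m$ outliers.

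The exact oracle can be simulated in polynomial time. Given $Y$, let $C_Y=\{f:x_f\in Y\}$. Suppose first that $C_Y\ne\emptyset$. A solution of cost below $\Delta$ must open $g_f$ for all $f\notin C_Y$, so $C_Y\cup\{g_f:f\notin C_Y\}$ is optimal. Now suppose $C_Y=\emptyset$. Opening exactly one $f\in F_0$, together with all $g_{f'}$ for $f'\ne f$, costs less than $2\Delta$. Opening none or several facilities of $F_0$ costs at least $2\Delta$. So it suffices to try each $f$.

The new instance has optimum at most $10m\cdot\opt_0<\Delta/2$: open an optimal subset of $F_0$, discard the corresponding clients $x_f$, and open $g_f$ for all other $f$. A $4/3$-approximation therefore costs less than $\Delta$. It must discard $x_f$ whenever it opens $f$, so it opens a set $C\subseteq F_0$ of size at most $m$. It serves at least $9m$ copies of each client of $X_0$ from $C$. Thus $\cost(X_0,C)\le\frac{40}{27}\opt_0$. Since $\frac{40}{27}<1+2/e$, this contradicts~\cite{CGKLL}.
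\end{proof}

\section{Concluding Remarks}

We have shown that the cost of adding $m$ outliers to a black-box \kmed algorithm in the same metric space is $\big(\Theta(\frac{1}{\epsilon\ln(1/\epsilon)})\big)^m$ calls, up to a factor polynomial in $k/\epsilon$. Our lower bounds concern only the two kinds of reductions defined above. They do not apply to algorithms that construct a new metric or solve the outlier problem directly.

We have not determined the optimal base for \kmeans, where our upper bound is $O(1/(\epsilon^2\ln(1/\epsilon)))$. We also do not know whether $k$ can be removed from the base for capacitated or colorful clustering.

\end{document}
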